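# Linear Speed-Up and Its Limit in Projection-Free Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In projection-free decentralized online learning, each of $n$ learners may solve one linear optimization problem over the decision set per round. The best dimension-free regret bounds after $T$ rounds are $O(nT^{3/4})$ for convex losses and $\widetilde O(nT^{2/3})$ for strongly convex losses. One learner's oracle already gives these rates. We determine how much the other $n-1$ oracles can help. On networks of polylogarithmic diameter, the minimax regrets in dimension $d$ are

$$\widetilde\Theta\Big(n\sqrt T+(nT)^{3/4}+n\min\{(dT)^{1/4},T^{3/4}\}\Big)\quad\text{and}\quad\widetilde\Theta\Big(n+(nT)^{2/3}+n\min\{d^{1/3},T^{2/3}\}\Big),$$

provided that $d=\widetilde\Omega(\sqrt{nT})$ and $d=\Omega((nT)^{2/3})$, respectively. Thus $n$ simultaneous oracle calls are as useful as $n$ successive calls until $n$ reaches about $T^2/d$, and further learners add nothing. On any connected graph of diameter $D$, we obtain the tight rates $n\sqrt{DT}+(nT)^{3/4}$ and $nD+(nT)^{2/3}$ when, in addition, $d\le T^2/(nD^3)$. Our algorithm also ensures $(\epsilon,0)$-differential privacy, at an additive cost of $\widetilde O(\sqrt{ndT/\epsilon})$ or $\widetilde O(d/\epsilon)$. It reweights simultaneous oracle answers to simulate successive ones, and it pays for the required random perturbation only once over the whole game.

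## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners occupy the nodes of a connected graph $\mathcal G$ and can talk only to their neighbors. In round $t$, learner $i$ picks $\mathbf x_i(t)$ from a convex set $\mathcal K\subseteq\mathbb R^d$ and then observes its own loss $f_{t,i}$. It is judged on the total loss $f_t=\sum_jf_{t,j}$, through the regret

$$R_{T,i}=\sum_{t=1}^Tf_t(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$

For sets such as the trace norm ball, projection is far more expensive than linear optimization (LO). Projection-free algorithms therefore allow each learner one LO call per round. A line of work starting with Zhang et al. (2017) has reduced their regret to $O(nT^{3/4})$ for convex losses and $\widetilde O(nT^{2/3})$ for strongly convex losses (Wan et al., 2024). Here $\widetilde O$ hides polylogarithmic factors. Wang et al. (2025) then showed that their PD-OCG algorithm keeps these rates under $(\epsilon,0)$-differential privacy (DP) for a wide range of $\epsilon$.

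The leading terms of these bounds depend on neither the graph nor the privacy level. What remains is the cost of the oracle, and existing algorithms do not share it. In PD-OCG, for example, all $n$ learners run the conditional gradient method on their own copies of one problem.

Recent lower bounds show that $T^{3/4}$ is optimal for one learner (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). A network makes $n$ calls per round, so these results rule out only regret below $(nT)^{3/4}$. That is the rate of a single machine processing all $nT$ losses one after another. We call attaining it a *linear speed-up*. There are two obstacles.

- Conditional gradient steps are sequential: each query is computed from the previous answer. The $n$ queries of a round must be chosen before any of them is answered.
- Random perturbations make simultaneous answers different, but they add a bias that grows with the dimension. In the usual analysis, this bias multiplies the leading term of the regret.

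We overcome both with *parallel-repair online gradient descent* (PR-OGD). It runs gradient descent on a ball containing $\mathcal K$, and the network repairs each iterate into a feasible point. The repair reweights a batch of perturbed answers so that they behave like answers to successive queries. It also passes a dual vector from each repair to the next, which makes the biases telescope. If $\mathcal K$ has Gaussian width $w\le\sqrt d$, the regret for convex losses is

$$\widetilde O\Big(n\sqrt{DT}+(nT)^{3/4}+nD^{3/4}w^{1/2}T^{1/4}+\sqrt{ndT/\epsilon}\Big).$$

We then show that the dependence of the third term on $d$ and $T$ is necessary, even without privacy and on the complete graph. This gives the minimax rates in the abstract. For example, on an expander with $d=T$ and $n=T$ learners, one call per learner attains $\widetilde O(n\sqrt T)$ regret, as if projections were free. When $d\ge T^2$, no polynomial number of learners improves on $nT^{3/4}$ by more than a logarithmic factor. To our knowledge, these are the first tight bounds for online learning with simultaneous LO calls.

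## 2. Related Work

### 2.1. Projection-Free Learning with $n=1$

Hazan & Kale (2012) obtained $O(T^{3/4})$ regret with one LO call per round. Wan & Zhang (2021) and Kretzu & Garber (2021) obtained $O(T^{2/3})$ under strong convexity. Garber & Kretzu (2022) pair infeasible gradient iterates with nearby feasible points, and Cutkosky & Orabona (2018) charge an infeasible iterate for its distance to the set. Our outer loop uses both ideas.

With $m$ calls per round, each allowed to depend on the last, the dimension-free minimax regret is $\Theta(\sqrt T+T^{3/4}m^{-1/4})$ (Aggarwal, 2026; Weibel et al., 2026). Sinha (2026) proves a lower bound for deterministic learners. The term $(nT)^{3/4}$ in our lower bound has this known rate. We give a short proof of it because we need to control the dimension.

Follow-the-perturbed-leader (Kalai & Vempala, 2005) can average independent calls, which can be made in parallel (Hazan & Minasyan, 2020; Suggala & Netrapalli, 2020). Pooling $n$ such calls per round in blocks of length $L$ gives a bound of order $n(\sqrt{wLT}+T/\sqrt{nL})$. This is at least $w^{1/4}(nT)^{3/4}$, so the width multiplies the leading term.

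### 2.2. Decentralized and Parallel Algorithms with $n\ge2$

Zhang et al. (2017) introduced projection-free D-OCO. Wan et al. (2022) reduced its communication by blocking, and Wan et al. (2024) improved its dependence on the graph. Wang et al. (2025) added privacy and observed that the sensitivity of a block does not grow with its length. We use that observation. Table 1 compares the bounds.

Our tools come from parallel nonsmooth optimization. They include Gaussian smoothing (Duchi et al., 2012; Scaman et al., 2018) and acceleration by solving subproblems in small balls (Bubeck et al., 2019; Carmon et al., 2020; 2022). Our reweighted estimator is the one of Carmon et al. (2023). These methods minimize one fixed function, whereas we must produce feasible points for a moving target without accumulating the smoothing bias.

Our main lower bound adapts the chain of Nemirovski (1994) and the shielding idea of Bubeck et al. (2019) from functions to sets.

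*Table 1. Regret with one LO call per learner per round, on graphs with polylogarithmic inverse spectral gap. Logarithmic factors are omitted. Abbreviations: cvx for convex, scvx for strongly convex.*

| Losses | Reference | Regret | Privacy |
|---|---|---|---|
| cvx | Wan et al. (2024) | $nT^{3/4}$ | – |
| cvx | Wang et al. (2025) | $nT^{3/4}+ndT^{1/4}/\epsilon$ | $(\epsilon,0)$ |
| cvx | Corollary 3.6 | $n\sqrt T+(nT)^{3/4}+n\min\{(dT)^{1/4},T^{3/4}\}+\sqrt{ndT/\epsilon}$ | $(\epsilon,0)$ |
| cvx | Theorem 3.9 (lower bound) | $n\sqrt T+(nT)^{3/4}+n\min\{(dT)^{1/4},T^{3/4}\}$ | – |
| scvx | Wan et al. (2024) | $nT^{2/3}$ | – |
| scvx | Wang et al. (2025) | $nT^{2/3}+nd/\epsilon$ | $(\epsilon,0)$ |
| scvx | Corollary 3.7 | $n+(nT)^{2/3}+n\min\{d^{1/3},T^{2/3}\}+d/\epsilon$ | $(\epsilon,0)$ |
| scvx | Theorem 3.9 (lower bound) | $n+(nT)^{2/3}+n\min\{d^{1/3},T^{2/3}\}$ | – |

## 3. Main Results

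We state the model, then the algorithms, and then the lower bounds. The proofs are in the appendix.

### 3.1. Assumptions and Definitions

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B$ the unit ball, and $\Pi$ the projection onto $\mathcal B$. We scale the radius and the Lipschitz constant to 1. Let $D$ be the diameter of $\mathcal G$, with $D=1$ if $n=1$.

**Assumption 3.1.** The set $\mathcal K$ is compact and convex, with $\mathbf 0\in\mathcal K\subseteq\mathcal B$. Its oracle is a fixed measurable map with $\mathrm{LO}(\mathbf y)\in\operatorname{argmax}_{\mathbf x\in\mathcal K}\langle\mathbf y,\mathbf x\rangle$.

**Assumption 3.2.** The losses are fixed before the game. Each is 1-Lipschitz and $\alpha$-strongly convex on $\mathcal B$, where $\alpha\in[0,1]$. We write $\nabla f_{t,i}$ for a subgradient of norm at most 1.

**Definition 3.3.** In each round of a *projection-free algorithm*, every learner makes at most one LO call, plays a decision, receives its loss, and exchanges messages with its neighbors, in this order. The learners know $\mathcal G,d,T,\alpha$, and they access $\mathcal K$ only through the oracle. On every instance satisfying the assumptions, all decisions lie in $\mathcal K$ almost surely.

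**Definition 3.4.** Let an adversary choose losses based on the decisions so far. For one pair $(t,i)$ it proposes two losses, and it is not told which one is used. An algorithm is *$(\epsilon,0)$-DP* if this choice changes the probability of every set of decision sequences by a factor of at most $e^\epsilon$.

**Remark.** First, as in Wang et al. (2025), privacy concerns the decisions. Taking $\epsilon=\infty$ gives the non-private case. Second, our algorithms use only subgradients at the points played, while our lower bounds reveal whole functions. Third, our algorithms send messages along a spanning tree. For comparison with gossip algorithms, a gossip matrix with spectral gap $\rho$ implies $D=O(\rho^{-1/2}\log(2n))$.

Throughout, $\mathbf Z$ is a standard Gaussian vector, $h(\mathbf y)=\max_{\mathbf x\in\mathcal K}\langle\mathbf y,\mathbf x\rangle$, and $w>0$ is an upper bound on the Gaussian width $\mathbb E[h(\mathbf Z)]$. The choice $w=\sqrt d$ is always valid.

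### 3.2. Our PR-OGD

Fix one learner as the hub, and divide time into blocks $\mathcal T_b=\{(b-1)L+1,\dots,bL\}$. The hub keeps a target $\mathbf z_b\in\mathcal B$, which may be infeasible. Playing a feasible point $\mathbf x$ in its place costs at most $L\|\mathbf x-\mathbf z_b\|$ per learner in a block.

We do not require this distance to be small. Instead, we pay for it with the potential

$$H(\mathbf y)=\mathbb E[h(\mathbf y+\sigma\mathbf Z)].$$

A *repair routine with error $\mathcal E$* takes any $\mathbf y\in\mathbb R^d$ and $\mathbf z\in\mathcal B$. It returns $\mathbf x\in\mathcal K$ and $\mathbf y^+$ such that $\|\mathbf y^+-\mathbf y\|\le6L$ and

$$\mathbb E\big[L\|\mathbf x-\mathbf z\|+H(\mathbf y^+)-H(\mathbf y)-\langle\mathbf y^+-\mathbf y,\mathbf z\rangle\big]\le\mathcal E.\tag{1}$$

Algorithm 1 treats $\mathbf y^+-\mathbf y$ as an extra gradient. The values of $H$ then telescope, and smoothing costs only $H(\mathbf 0)\le\sigma w$ over the entire game.

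**Algorithm 1** PR-OGD

1. Set $\mathbf x_1=\mathbf y_1=\mathbf z_1=\mathbf 0$ and $B=\lfloor T/L\rfloor$.
2. For $b=1,\dots,B$:
   - (a) Every learner plays $\mathbf x_b$ throughout $\mathcal T_b$.
   - (b) Meanwhile, compute $(\mathbf x_{b+1},\mathbf y_{b+1})=\mathrm{Repair}(\mathbf y_b,\mathbf z_b)$ and broadcast $\mathbf x_{b+1}$.
   - (c) The hub collects $\mathbf g_b=\frac1n\sum_{t\in\mathcal T_b}\sum_i\nabla f_{t,i}(\mathbf x_b)$. It draws $\boldsymbol\xi_b$ with density proportional to $\exp(-n\epsilon\|\boldsymbol\xi\|/2)$.
   - (d) The hub sets $\mathbf z_{b+1}=\Pi\big(\mathbf z_b-\eta_b[\mathbf g_b+\boldsymbol\xi_b+\alpha L(\mathbf z_b-\mathbf x_b)+\mathbf y_{b+1}-\mathbf y_b]\big)$.
3. Play $\mathbf x_{B+1}$ in any remaining rounds.

The repair consists of $J$ stages. In each stage the hub announces a center $\mathbf c$ and receives $M$ independent pairs $(\mathbf Z_k,\mathrm{LO}(\mathbf c+\sigma\mathbf Z_k))$.

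The hub reads these pairs one at a time. A Gaussian likelihood ratio turns the next answer into an unbiased answer for a new center, which may depend on the pairs already read. When this center moves more than $\sigma$ away from $\mathbf c$, the hub discards the rest of the batch. Each such event increases a normalizer $V$ by a fixed factor, in the style of AdaGrad (Duchi et al., 2011), so it cannot happen often.

**Algorithm 2** $\mathrm{Repair}(\mathbf y,\mathbf z)$, with parameters $J$, $M$, $\nu\in(0,1]$ and $\sigma$

1. Set $\beta=2L/J$, $\mathbf A=\mathbf 0$, $V=JM$ and $W=0$.
2. For $j=1,\dots,J$:
   - (a) Set $\Psi=\sqrt{V+\|\mathbf A\|^2}$, $\mathbf c=\mathbf y-\beta\mathbf A/\Psi$, $\mathbf S=\mathbf 0$ and $\mathbf y'=\mathbf y$.
   - (b) In parallel, obtain $\mathbf v_k=\mathrm{LO}(\mathbf c+\sigma\mathbf Z_k)$ for $k\in[M]$, with fresh $\mathbf Z_k$.
   - (c) For $k=1,\dots,M$, as long as $\|\mathbf S\|\le\nu\Psi$:
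     - Set $\mathbf p_k=-(\mathbf A+2\mathbf S)/\Psi$, $\boldsymbol\delta_k=-\mathbf S/(\nu\Psi)$ and $\omega_k=\exp(\langle\boldsymbol\delta_k,\mathbf Z_k\rangle-\|\boldsymbol\delta_k\|^2/2)$.
     - Update $\mathbf S\leftarrow\mathbf S+\omega_k(\mathbf v_k-\mathbf z)$, $W\leftarrow W+\omega_k$ and $\mathbf y'\leftarrow\mathbf y'+\beta\mathbf p_k/M$.
   - (d) Update $\mathbf A\leftarrow\mathbf A+\mathbf S$, $V\leftarrow V+\|\mathbf S\|^2$ and $\mathbf y\leftarrow\mathbf y'$.
3. Return $\mathbf x=\mathbf z+\mathbf A/W$ and $\mathbf y^+=\mathbf y$.

**Remark.** The output $\mathbf x$ is a weighted average of oracle answers, so it is feasible. A stage with $M=nD$ takes $3D$ rounds: $D$ to broadcast the center, $D$ to call the oracles, and $D$ to return the pairs. A block also uses $D$ rounds at its start to collect the previous gradient sum, and $D$ rounds at its end to broadcast the next decision. Hence $L=4JD$ suffices when $J\ge2$.

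There is also a *serial mode*, in which the hub alone runs $L/4$ stages with $M=1$, $\nu=1$ and $\sigma=0$.

We use the following step sizes and notation:

$$\eta_b=\frac1{10\sqrt{LT}},\quad\Gamma(L)=13\sqrt{LT}\quad\text{if }\alpha=0;\qquad\eta_b=\frac1{\alpha Lb},\quad\Gamma(L)=\frac{62L(1+\ln T)}\alpha\quad\text{if }\alpha>0.$$

**Theorem 3.5.** *Let $\lambda=4\log_2(4nT)$, and let $J\ge\lambda$ be an integer with $L=4JD\ge d/(n\epsilon)$. Set $M=nD$, $\nu=\sqrt{\lambda/J}$ and $\sigma=2\beta\nu$. Under Assumptions 3.1 and 3.2, PR-OGD is projection-free and $(\epsilon,0)$-DP, and every learner $i$ has*

$$\mathbb E[R_{T,i}]\le n\left(\Gamma(L)+\frac{64T/\sqrt n+32w\sqrt{\lambda D^3}}{\sqrt L}\right).$$

*In the serial mode with the same $L$, these conclusions hold with the numerator replaced by $64T$.*

Define

$$\tau=\min\{T,\ T/\sqrt n+wD^{3/2}\}.\tag{2}$$

Choosing the better mode and tuning $L$ gives two corollaries.

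**Corollary 3.6.** *For convex losses, PR-OGD ensures $(\epsilon,0)$-DP and*

$$\mathbb E[R_{T,i}]=\widetilde O\big(n\sqrt{DT}+nT^{1/4}\sqrt\tau+\sqrt{ndT/\epsilon}\big).$$

**Corollary 3.7.** *For a constant $\alpha>0$, PR-OGD ensures $(\epsilon,0)$-DP and*

$$\mathbb E[R_{T,i}]=\widetilde O\big(nD+n\tau^{2/3}+d/\epsilon\big).$$

**Remark.** The earlier rates correspond to $\tau=T$. Once $T\ge w\sqrt{nD^3}$, we have $\tau\le2T/\sqrt n$, and the middle terms become $(nT)^{3/4}$ and $(nT)^{2/3}$. These improve on PD-OCG by factors of $n^{1/4}$ and $n^{1/3}$. For the unit trace norm ball of $p\times q$ matrices, one may take $w=\sqrt p+\sqrt q$, which is much smaller than $\sqrt d=\sqrt{pq}$.

### 3.3. Our Variant with Short Messages

Algorithm 2 forwards individual answers to the hub, so a link may carry many vectors in a round. A linear speed-up is also possible when only averages are sent. Let $\mathrm{Avg}(\mathbf c)$ be the mean of $M=nD$ fresh answers $\mathrm{LO}(\mathbf c+\sigma\mathbf Z_k)$. It can be computed in one stage with one $d$-dimensional vector per link per round. Algorithm 3 uses it in the extragradient step of Juditsky et al. (2011).

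**Algorithm 3** $\mathrm{Repair}(\mathbf y,\mathbf z)$ from averages

1. Set $\beta=2L/J$, $\theta=\min\{\sqrt{M/J},\sigma/(2\beta)\}$ and $\mathbf p=\mathbf A=\mathbf 0$.
2. Repeat $J/2$ times:
   - (a) Set $\mathbf s'=\mathrm{Avg}(\mathbf y+\beta\mathbf p)-\mathbf z$ and $\mathbf p'=\Pi(\mathbf p-\theta\mathbf s')$.
   - (b) Set $\mathbf s=\mathrm{Avg}(\mathbf y+\beta\mathbf p')-\mathbf z$.
   - (c) Update $\mathbf p\leftarrow\Pi(\mathbf p-\theta\mathbf s)$, $\mathbf A\leftarrow\mathbf A+\mathbf s$ and $\mathbf y\leftarrow\mathbf y+\beta\mathbf p'$.
3. Return $\mathbf x=\mathbf z+2\mathbf A/J$ and $\mathbf y^+=\mathbf y$.

**Theorem 3.8.** *Let $J\ge2$ be even, with $L=4JD\ge d/(n\epsilon)$, and set $\sigma=8D\sqrt{T/(Lw)}$. Under Assumptions 3.1 and 3.2, PR-OGD with Algorithm 3 is projection-free and $(\epsilon,0)$-DP, and*

$$\mathbb E[R_{T,i}]\le n\left(\Gamma(L)+\frac{8T/\sqrt n+16D\sqrt{wT}}{\sqrt L}\right).$$

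**Remark.** Both corollaries therefore hold for this variant with $\tau=T/\sqrt n+D\sqrt{wT}$. Its messages have the size of gossip messages, and it achieves a linear speed-up once $T\ge nD^2w$.

### 3.4. Our Lower Bounds

The next theorem places no restriction on message size, computation or shared randomness, and it does not require privacy.

**Theorem 3.9.** *There are absolute constants $c,C>0$ such that the following holds for every connected graph, every $T\ge D$ and every projection-free algorithm. Let $\Lambda=\ln(8nT^2)$.*

*(i) If $d\ge C\Lambda\sqrt{nT}$, then for some instance with $\alpha=0$ and some learner $i$,*

$$\mathbb E[R_{T,i}]\ge c\Big(n\sqrt{DT}+(nT)^{3/4}+n\min\{(dT/\Lambda)^{1/4},T^{3/4}\}\Big).$$

*(ii) If $d\ge C(nT)^{2/3}$, then for some instance with $\alpha=1/4$ and some learner $i$,*

$$\mathbb E[R_{T,i}]\ge c\Big(nD+(nT)^{2/3}+n\min\{(d/\Lambda)^{1/3},T^{2/3}\}\Big).$$

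*The conditions on $d$ are needed only for the middle terms.*

**Remark.** The three terms come from communication delay, the number of calls, and the simultaneity of the calls.

For the last term, we build $\mathcal K$ from a chain of hidden points. Each point is surrounded by a convex body that hides its successors, so a batch of queries reveals at most one new point. Large balls would hide the successors, but they would also contain good decisions. We therefore intersect each ball with a thin slab in every hidden direction. With high probability, a slab affects no answer until its direction has been revealed.

Comparing Theorem 3.9 with (2) for $w=\sqrt d$ gives our main conclusion.

**Corollary 3.10.** *Under the conditions of Theorem 3.9, the non-private minimax value of $\max_i\mathbb E[R_{T,i}]$ is*

$$\widetilde\Theta\Big(n\sqrt{DT}+(nT)^{3/4}+n\min\{(dT)^{1/4},T^{3/4}\}\Big)\quad\text{for }\alpha=0,$$

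$$\widetilde\Theta\Big(nD+(nT)^{2/3}+n\min\{d^{1/3},T^{2/3}\}\Big)\quad\text{for constant }\alpha\in(0,1/4],$$

*whenever $D$ is polylogarithmic in $nT$, or $d\le T^2/(nD^3)$, or $d\ge T^2$.*

## 4. Conclusion and Future Work

A network can pool its LO oracles and reduce projection-free regret to $(nT)^{3/4}$ and $(nT)^{2/3}$. On graphs of small diameter, the gain stops at about $T^2/d$ learners, and PR-OGD attains the best possible trade-off up to logarithmic factors.

Several cases are not settled here. For large $D$ and $T^2/(nD^3)<d<T^2$, our bounds can differ by factors of up to $D^{3/4}$ and $D$. Below the dimension thresholds of Theorem 3.9, the upper bounds hold, but we do not claim that they are optimal. We prove no lower bound for the privacy terms. It is also open whether short messages suffice for the full guarantee of Theorem 3.5.

## A. Proof of the Privacy Guarantees

Fix the adversary's randomness and all Gaussian vectors used by the repair. The decisions are then functions of the noisy sums $\widehat{\mathbf g}_b=\mathbf g_b+\boldsymbol\xi_b$.

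Compare the joint densities of these sums under the two choices, at the same values. The values $\widehat{\mathbf g}_1,\dots,\widehat{\mathbf g}_{b-1}$ determine all decisions through block $b$, and hence the adversary's proposals in that block. So $\mathbf g_b$ is the same under both choices except in one block, where it changes by at most $2/n$.

The conditional density for that block changes by a factor of at most $\exp(\frac{n\epsilon}2\cdot\frac2n)=e^\epsilon$. All other conditional densities agree. Averaging over the fixed randomness completes the proof. ∎

## B. Proof of the Regret Bounds in Theorem 3.5 and Its Corollaries

We use two lemmas.

**Lemma B.1.** *If $L\ge d/(n\epsilon)$ and the repair routine has error $\mathcal E$, then*

$$\mathbb E[R_{T,i}]\le n\big(\Gamma(L)+T\mathcal E/L+\sigma w\big).$$

**Lemma B.2.** *Let $N=JM$. Algorithm 2 is a repair routine with error $32L/\sqrt N$ in each of the following cases:*

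1. *$\sigma=2\beta\nu$ and $\nu^2J\ge4\log_2(4N)$;*
2. *$M=1$ and $\sigma=0$.*

If $L>T$, the regret is at most $2nT\le n\Gamma(L)$. Otherwise, the parallel mode has $N=nL/4\le nT$, so the first case of Lemma B.2 applies. It gives

$$T\mathcal E/L=64T/\sqrt{nL},\qquad\sigma=16D\sqrt{\lambda/J}=32\sqrt{\lambda D^3/L}.$$

The serial mode has $N=L/4$ and $\sigma=0$. In both modes, Lemma B.1 gives Theorem 3.5.

The better mode thus has regret $n\Gamma(L)+\widetilde O(n\tau/\sqrt L)$. Let $L$ be the smallest multiple of $8D$ that is at least $\max\{4D\lambda,\ d/(n\epsilon),\ L_0\}$. Taking $L_0=\tau/\sqrt T$ proves Corollary 3.6, and taking $L_0=\tau^{2/3}$ proves Corollary 3.7. ∎

## C. Proof of Lemma B.1

Let $\mathbf u\in\mathcal K$ minimize the total loss. Define

$$\boldsymbol\Delta_b=\mathbf y_{b+1}-\mathbf y_b,\qquad\ell_b(\mathbf z)=\langle\mathbf g_b,\mathbf z\rangle+\frac{\alpha L}2\|\mathbf z-\mathbf x_b\|^2,\qquad\tilde\ell_b(\mathbf z)=\ell_b(\mathbf z)+\langle\boldsymbol\Delta_b,\mathbf z\rangle.$$

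By strong convexity, block $b$ contributes at most $\ell_b(\mathbf x_b)-\ell_b(\mathbf u)$ to $R_{T,i}/n$. The rounds after block $B$ contribute at most $2\min\{L,T\}$. Set $\mathbf z_0=\mathbf 0$. Since $\|\mathbf g_b\|\le L$,

$$\ell_b(\mathbf x_b)\le\ell_b(\mathbf z_b)+L\|\mathbf x_b-\mathbf z_{b-1}\|+L\|\mathbf z_b-\mathbf z_{b-1}\|,\tag{3}$$

and both distances vanish for $b=1$.

We have $H(\mathbf y_1)\le\sigma w$. We also have

$$H(\mathbf y_{B+1})\ge\mathbb E_{\mathbf Z}\langle\mathbf y_{B+1}+\sigma\mathbf Z,\mathbf u\rangle=\sum_b\langle\boldsymbol\Delta_b,\mathbf u\rangle.$$

Applying (1) conditionally on the past in each block and summing gives

$$\mathbb E\sum_{b=1}^BL\|\mathbf x_{b+1}-\mathbf z_b\|\le B\mathcal E+\sigma w+\mathbb E\sum_{b=1}^B\langle\boldsymbol\Delta_b,\mathbf z_b-\mathbf u\rangle.$$

Together with (3), this yields

$$\frac{\mathbb E[R_{T,i}]}n\le2\min\{L,T\}+B\mathcal E+\sigma w+\mathbb E\sum_{b=1}^B\Big[\tilde\ell_b(\mathbf z_b)-\tilde\ell_b(\mathbf u)+L\|\mathbf z_{b+1}-\mathbf z_b\|\Big].\tag{4}$$

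Step (d) of Algorithm 1 is a projected gradient step along $\mathbf q_b=\nabla\tilde\ell_b(\mathbf z_b)+\boldsymbol\xi_b$. Here $\|\nabla\tilde\ell_b(\mathbf z_b)\|\le L+2L+6L=9L$. The noise is centered and independent of $\mathbf z_b$ and $\tilde\ell_b$. Its norm has a Gamma distribution, with

$$\mathbb E\|\boldsymbol\xi_b\|^2=4d(d+1)/(n\epsilon)^2\le8L^2.$$

Hence $\mathbb E\|\mathbf q_b\|^2\le100L^2$ and $\mathbb E\|\mathbf z_{b+1}-\mathbf z_b\|\le10L\eta_b$.

Expand $\|\mathbf z_b-\eta_b\mathbf q_b-\mathbf u\|^2$ and use the $\alpha L$-strong convexity of $\tilde\ell_b$. The last term of (4) is then at most

$$\sum_{b=1}^B\mathbb E\left[\frac{\|\mathbf z_b-\mathbf u\|^2-\|\mathbf z_{b+1}-\mathbf u\|^2}{2\eta_b}-\frac{\alpha L}2\|\mathbf z_b-\mathbf u\|^2\right]+60L^2\sum_{b=1}^B\eta_b.$$

For $\alpha=0$, this is at most $5\sqrt{LT}+6\sqrt{LT}$. For $\alpha>0$, the first sum telescopes to a nonpositive number, and the second term is at most $60L(1+\ln T)/\alpha$. Substituting into (4) proves the lemma. ∎

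## D. Proof of Lemma B.2

Call a sample *used* if step (c) processes it. The first sample of each stage is used, so $W>0$ and $\mathbf x=\sum\omega_k\mathbf v_k/W\in\mathcal K$. Every used sample has $\|\boldsymbol\delta_k\|\le1$ and $\|\mathbf p_k\|\le1+2\nu\le3$. Therefore $\|\mathbf y^+-\mathbf y\|\le3\beta J=6L$.

Let $F(\mathbf y)=H(\mathbf y)-\langle\mathbf y,\mathbf z\rangle$ and $\mathbf s_k=\omega_k(\mathbf v_k-\mathbf z)$. All sums below range over used samples.

**Step 1: the reweighted answers are unbiased.** Reveal the Gaussian vectors in the order in which the hub reads them. The vectors $\mathbf p_k$ and $\boldsymbol\delta_k$, and whether sample $k$ is used, are determined before $\mathbf Z_k$ is revealed.

The weight $\omega_k$ is the density ratio of $\mathcal N(\boldsymbol\delta_k,I)$ to $\mathcal N(\mathbf 0,I)$. Moreover, $\mathbf c+\sigma\boldsymbol\delta_k=\mathbf y+\beta\mathbf p_k$, where $\mathbf y$ is the value at the start of the stage. This follows from $\sigma=2\beta\nu$ in the first case and from $\mathbf S=\mathbf 0$ in the second. Conditionally on the past, a used sample therefore satisfies

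$$\mathbb E[\omega_k]=1,\qquad\mathbb E[\omega_k^2]\le e,\qquad\mathbb E\|\mathbf s_k\|^2\le4e,$$

$$\bar{\mathbf s}_k:=\mathbb E[\mathbf s_k]=\mathbb E_{\mathbf Z}[\mathrm{LO}(\mathbf y+\beta\mathbf p_k+\sigma\mathbf Z)]-\mathbf z.$$

An oracle answer is a subgradient of $h$ at the query. Hence $\bar{\mathbf s}_k$ is a subgradient of $F$ at $\mathbf y+\beta\mathbf p_k$.

At the end of the stage, $\mathbf y'$ is a convex combination that gives weight $1/M$ to each used point $\mathbf y+\beta\mathbf p_k$ and the remaining weight to $\mathbf y$. By convexity,

$$F(\mathbf y')-F(\mathbf y)\le\frac1M\sum_k\big[F(\mathbf y+\beta\mathbf p_k)-F(\mathbf y)\big]\le\frac{2L}N\sum_k\langle\bar{\mathbf s}_k,\mathbf p_k\rangle.\tag{5}$$

In expectation, we may replace $\bar{\mathbf s}_k$ by $\mathbf s_k$ in (5).

**Step 2: a potential inequality.** Consider a stage with initial values $\mathbf A,\Psi$ and final sum $\mathbf S=\sum_k\mathbf s_k$. The next value of $\Psi$ satisfies

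$$\Psi_+^2=\Psi^2+2\langle\mathbf A,\mathbf S\rangle+2\|\mathbf S\|^2.$$

Since $2\sum_k\langle\mathbf s_k,\sum_{l<k}\mathbf s_l\rangle=\|\mathbf S\|^2-\sum_k\|\mathbf s_k\|^2$, we obtain

$$\sum_k\langle\mathbf s_k,\mathbf p_k\rangle=\frac{\Psi^2-\Psi_+^2}{2\Psi}+\frac{\sum_k\|\mathbf s_k\|^2}\Psi\le\Psi-\Psi_++\frac{\sum_k\|\mathbf s_k\|^2}{\sqrt N}.$$

The potential starts at $\sqrt N$ and ends at a value of at least $\|\mathbf A\|=W\|\mathbf x-\mathbf z\|$. Sum over the stages and apply (5). With $\mathbf y$ now denoting the input,

$$\mathbb E\left[\frac{2L}NW\|\mathbf x-\mathbf z\|+F(\mathbf y^+)-F(\mathbf y)\right]\le\frac{2L}N(1+4e)\sqrt N\le\frac{24L}{\sqrt N}.\tag{6}$$

In the second case $W=N$, so (6) proves the lemma. It remains to treat the first case.

**Step 3: enough weight is collected.** Call a stage *short* if it uses fewer than $M$ samples. A short stage ends with $\|\mathbf S\|^2>\nu^2\Psi^2\ge\nu^2V$, so it multiplies $V$ by at least $1+\nu^2\ge2^{\nu^2}$.

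If more than $J/2$ stages are short, the final $V$ is at least $N2^{\nu^2J/2}\ge16N^3$. On the other hand, Cauchy–Schwarz gives $\mathbb E\|\mathbf S\|^2\le4eM^2$ in every stage, so the final $V$ has mean at most $12NM$. By Markov's inequality, more than $J/2$ stages are short with probability at most $1/N$.

Let $N'$ be the number of used samples. We have just shown that $\Pr[N'<N/2]\le1/N$. Also, $W-N'$ is a sum of at most $N$ martingale differences, each with variance at most $e-1$. Thus

$$\mathbb E(N/2-W)_+\le\mathbb E(N/2-N')_++\mathbb E|W-N'|\le\tfrac12+\sqrt{(e-1)N}\le2\sqrt N.$$

Finally, $\|\mathbf x-\mathbf z\|\le2$ implies

$$L\|\mathbf x-\mathbf z\|\le\frac{2L}NW\|\mathbf x-\mathbf z\|+\frac{4L}N(N/2-W)_+.$$

Combining this with (6) gives (1) with $\mathcal E=32L/\sqrt N$. ∎

## E. Proof of Theorem 3.8

The output $\mathbf x$ is an average of oracle answers, and $\|\mathbf y^+-\mathbf y\|\le L$. Define $F$ as in Appendix D.

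Since $h$ is 1-Lipschitz and $\nabla H(\mathbf y)=\mathbb E[h(\mathbf y+\sigma\mathbf Z)\mathbf Z]/\sigma$, every unit vector $\mathbf q$ satisfies

$$\langle\mathbf q,\nabla H(\mathbf y)-\nabla H(\mathbf y')\rangle\le\|\mathbf y-\mathbf y'\|\,\mathbb E|\langle\mathbf q,\mathbf Z\rangle|/\sigma.$$

So $\nabla F$ is $(1/\sigma)$-Lipschitz. The vectors $\mathbf s'$ and $\mathbf s$ are conditionally unbiased estimates of $\nabla F$ at their centers, each with variance at most $1/M$. By convexity and smoothness, each iteration satisfies

$$\mathbb E[F(\mathbf y+\beta\mathbf p')-F(\mathbf y)]\le\beta\,\mathbb E\langle\mathbf s,\mathbf p'\rangle,\qquad\mathbb E\|\mathbf s-\mathbf s'\|^2\le\frac6M+\frac{3\beta^2}{\sigma^2}\mathbb E\|\mathbf p-\mathbf p'\|^2.\tag{7}$$

Let $\mathbf p^+=\Pi(\mathbf p-\theta\mathbf s)$ and $\mathbf q\in\mathcal B$. The optimality conditions of the two projections and Young's inequality give

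$$\begin{aligned}2\theta\langle\mathbf s,\mathbf p^+-\mathbf q\rangle&\le\|\mathbf p-\mathbf q\|^2-\|\mathbf p^+-\mathbf q\|^2-\|\mathbf p-\mathbf p^+\|^2,\\2\theta\langle\mathbf s',\mathbf p'-\mathbf p^+\rangle&\le\|\mathbf p-\mathbf p^+\|^2-\|\mathbf p'-\mathbf p^+\|^2-\|\mathbf p-\mathbf p'\|^2,\\2\theta\langle\mathbf s-\mathbf s',\mathbf p'-\mathbf p^+\rangle&\le\theta^2\|\mathbf s-\mathbf s'\|^2+\|\mathbf p'-\mathbf p^+\|^2.\end{aligned}$$

Add these inequalities, sum over the iterations, maximize over $\mathbf q$, and take expectations. By (7) and $3\theta^2\beta^2\le\sigma^2$,

$$\mathbb E\Big[\sum\langle\mathbf s,\mathbf p'\rangle+\|\mathbf A\|\Big]\le\frac1{2\theta}+\frac{3J\theta}{2M}\le2\sqrt{J/M}+\frac\beta\sigma.$$

Multiply by $\beta$, and use (7) together with $\beta\|\mathbf A\|=L\|\mathbf x-\mathbf z\|$. This proves (1) with

$$\mathcal E=\frac{4L}{\sqrt{JM}}+\frac{\beta^2}\sigma=8\sqrt{L/n}+\frac{64D^2}\sigma.$$

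Lemma B.1 and Appendix A finish the proof. ∎

## F. Proof of Theorem 3.9

It suffices to prove each of the three terms separately. We use random instances; averaging then gives a fixed instance with the same bound.

**The first terms.** Let $L=\lceil D/2\rceil$. Of two nodes at distance $D$, one, say $i$, is at distance at least $L$ from every node in a set $U$ with $|U|\ge n/2$. Losses received in $U$ from round $t$ onward cannot affect the decisions of $i$ before round $t+L$. For $n=1$, the same is true with $U=\{i\}$. Let $\mathcal K=\mathcal B$, and fix a unit vector $\mathbf e$.

For $\alpha=0$, take independent uniform signs $\zeta_1,\dots,\zeta_B$, where $B=\lfloor T/L\rfloor$. Give the nodes of $U$ the loss $\zeta_b\langle\mathbf e,\mathbf x\rangle$ in block $b$, and set all other losses to zero. Learner $i$ has expected loss zero. By Khintchine's inequality, its expected regret is

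$$|U|L\,\mathbb E\Big|\sum_b\zeta_b\Big|\ge\frac{nL}2\sqrt{B/2}=\Omega(n\sqrt{DT}).$$

For $\alpha=1/4$, take one uniform sign $\zeta$. In every round, use $\frac18\|\mathbf x-\zeta\mathbf e\|^2$ on $U$ and $\frac18\|\mathbf x\|^2$ elsewhere. The regret of a round is $\frac n8\|\mathbf x-\frac{|U|}n\zeta\mathbf e\|^2\ge0$. Its mean is at least $n/32$ in each of the first $L$ rounds, which gives $\Omega(nD)$.

**A common family of losses.** Take positive integers $B,L$ and $\gamma>0$ with $BL\le T$ and $B\gamma^2\le1/4$. Split the coordinates as $\mathbb R^d=E_1\oplus E_2$, and let $P_2$ project onto $E_2$. For orthonormal vectors $\mathbf a_1,\dots,\mathbf a_B\in E_1$, define

$$\mathbf u=\gamma\sum_{b=1}^B\mathbf a_b,\qquad\phi_b(\mathbf x)=\tfrac12|\gamma-\langle\mathbf a_b,\mathbf x\rangle|+\tfrac12\|P_2\mathbf x\|.$$

Every learner receives $\phi_b(\mathbf x)+\frac\alpha2\|\mathbf x\|^2$ in block $b$, and $\frac\alpha2\|\mathbf x-\mathbf u\|^2$ after round $BL$. For $\alpha\le1/4$, these losses are 1-Lipschitz on $\mathcal B$, because $1/\sqrt2+1/4<1$. Also, $\phi_b\ge0$ and $\phi_b(\mathbf u)=0$.

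Call $(B,L,\gamma)$ *hard* if some random instance of this form has $\mathbf u\in\mathcal K$ and the following property. For each $b$, with probability at least $1/2$, every decision $\mathbf x$ in block $b$ has $\phi_b(\mathbf x)\ge\gamma/5$. A hard triple with $\alpha B\gamma\le1/16$ gives

$$\mathbb E[R_{T,i}]\ge nBL\left(\frac\gamma{10}-\frac{\alpha B\gamma^2}2\right)\ge\frac{nBL\gamma}{15}.\tag{8}$$

**Lemma F.1.** *The triple is hard if $nL\gamma^2\le1$ and $d\ge B\lceil8\ln(2nT)\rceil+8nL$.*

**Lemma F.2.** *Let $\kappa=\sqrt{8\Lambda/d}$ and $s=\gamma\sqrt L$. The triple is hard if*

$$s\le1/2,\qquad12s\kappa BL\le1,\qquad12\kappa^2BL^2\le1.$$

**The other terms of (i).** For $1\le L\le T$, set $B=\lfloor T/L\rfloor$ and $\gamma=\frac12\sqrt{L/T}$. The right side of (8) is then at least $n\sqrt{LT}/60$.

- Take $L=\lfloor\sqrt{T/n}\rfloor$. Then $nL\gamma^2\le1/4$, $B\le2\sqrt{nT}$ and $nL\le\sqrt{nT}$. Lemma F.1 applies and gives $\Omega((nT)^{3/4})$.
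- Take $L=\lfloor\min\{\sqrt T,1/(6\kappa\sqrt T)\}\rfloor$. Then $s=L/(2\sqrt T)\le1/2$, $12s\kappa BL\le6\kappa L\sqrt T\le1$ and $12\kappa^2BL^2\le1/3$. Lemma F.2 gives the third term.

If either choice gives $L=0$, the corresponding term is $O(n\sqrt T)$ and is covered by the first term.

**The other terms of (ii).** For integers $1\le L\le T_0\le T$, set $B=\lfloor T_0/L\rfloor$ and $\gamma=L/(4T_0)$. Then $B\gamma\le1/4$, and the right side of (8) is at least $nL/120$.

- Take $T_0=T$ and $L=\lfloor(T^2/n)^{1/3}\rfloor$. Then $nL\gamma^2\le1/16$, $B\le2(nT)^{1/3}$ and $nL\le(nT)^{2/3}$. Lemma F.1 gives $\Omega((nT)^{2/3})$.
- Take $T_0=\lfloor\min\{T,1/(4\kappa)\}\rfloor$ and $L=\lfloor T_0^{2/3}\rfloor$. Then $s\le1/4$ and $\kappa T_0\le1/4$. Lemma F.2 applies and gives the third term.

If $L=0$, the corresponding term is $O(n)$ and is again covered. ∎

## G. Proof of Lemma F.1

We use the sparsity argument for the simplex (Jaggi, 2013). Let $k=\lceil8\ln(2nT)\rceil$ and $Q=8nL$. Let $E_1$ consist of $B$ groups of $k$ coordinates, and let $\mathbf e_1,\dots,\mathbf e_Q$ be coordinate vectors of $E_2$, with mean $\bar{\mathbf e}$. Set

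$$\mathcal K=[-\gamma/\sqrt k,\gamma/\sqrt k]^{Bk}\times\tfrac12\operatorname{conv}\{\mathbf e_j-\bar{\mathbf e}:j\in[Q]\}.$$

The oracle returns the first maximizing vertex in a fixed order. Let $\mathbf a_b$ have independent uniform entries $\pm1/\sqrt k$ on group $b$ and zeros elsewhere. Then $\mathbf 0,\mathbf u\in\mathcal K\subseteq\mathcal B$.

We first show that, almost surely, each decision is a convex combination of $\mathbf 0$ and the answers obtained so far. For a set $U$ of vertices, consider $\mathcal K_U=\operatorname{conv}(U\cup\{\mathbf 0\})$, with an oracle that agrees with ours whenever our answer is in $U$. If the answers so far form the set $U$, the runs on $\mathcal K$ and $\mathcal K_U$ coincide up to this point. Feasibility on the finitely many sets $\mathcal K_U$ proves the claim.

An answer $\mathbf v$ obtained before block $b$ is independent of $\mathbf a_b$. Hoeffding's inequality gives $\Pr[\langle\mathbf a_b,\mathbf v\rangle>\gamma/2]\le e^{-k/8}$. Thus, with probability at least $1/2$, every such answer has $\langle\mathbf a_b,\mathbf v\rangle\le\gamma/2$.

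On this event, consider a decision $\mathbf x$ in block $b$ that puts total weight $\mu$ on answers from that block. Then $\gamma-\langle\mathbf a_b,\mathbf x\rangle\ge(1-\mu)\gamma/2$. The simplex vertices returned in the block lie in an index set $I$ of size $nL=Q/8$, so

$$\|P_2\mathbf x\|\ge\frac1{\sqrt{nL}}\Big(\sum_{j\in I}\langle\mathbf e_j,\mathbf x\rangle\Big)_+\ge\frac{(\mu-1/8)_+}{2\sqrt{nL}}\ge\frac\gamma2(\mu-1/8)_+.$$

It follows that $\phi_b(\mathbf x)\ge7\gamma/32\ge\gamma/5$. ∎

## H. Proof of Lemma F.2

**The set.** Let $T'=BL$, $b(t)=\lceil t/L\rceil$ and $\dim E_1=\lfloor d/2\rfloor$. The last hypothesis implies $d\ge96T'$. Independently draw uniform orthonormal families $\mathbf a_1,\dots,\mathbf a_B\in E_1$ and $\mathbf e_1,\dots,\mathbf e_{T'}\in E_2$.

Let $\mathcal Q_0=\emptyset$ and $\mathcal Q_t=\{\mathbf a_1,\dots,\mathbf a_{b(t)},\mathbf e_1,\dots,\mathbf e_t\}$. Define

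$$\mathcal S_t=\{\mathbf x\in\mathcal B:|\langle\mathbf x,\mathbf q\rangle|\le\kappa\text{ for all }\mathbf q\in\mathcal Q_t\},\qquad\mathcal S=\mathcal S_{T'}.$$

The centers and radii of the chain are

$$\mathbf c_t=\gamma\sum_{b\le b(t)}\mathbf a_b+s\mathbf e_t\quad(t\le T'),\qquad\mathbf c_{T'+1}=\mathbf u,\qquad r_t=3s\kappa(T'+1-t).$$

For $j\le T'+1$, let

$$\mathcal K_j=\operatorname{conv}\Big(\{\mathbf 0\}\cup\bigcup_{t\le j}(\mathbf c_t+r_t\mathcal S)\Big).$$

The instance uses $\mathcal K=\mathcal K_{T'+1}$, which contains $\mathbf u$. Since $\|\mathbf c_t\|\le1/\sqrt2$ and $r_t\le1/4$, all these sets lie in $\mathcal B$.

Let $\mathbf m_t(\mathbf y)$ be the maximizer of $\langle\mathbf y,\cdot\rangle$ over $\mathcal S_t$ with the smallest norm, and write $\mathbf m=\mathbf m_{T'}$. The oracle of $\mathcal K_j$ returns the first maximizer in the list

$$\mathbf 0,\quad\mathbf c_1+r_1\mathbf m(\mathbf y),\quad\dots,\quad\mathbf c_j+r_j\mathbf m(\mathbf y).\tag{9}$$

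This is a valid LO oracle for $\mathcal K_j$.

**An auxiliary run.** Run the algorithm on the same losses, but answer each query in round $t\le T'$ from list (9) with $j=t$ and with $\mathbf m_{t-1}$ in place of $\mathbf m$. If this produces a history on which the algorithm is undefined, let it query and play $\mathbf 0$. In this run, the queries of round $t$ depend only on $\mathcal Q_{t-1}$ and the algorithm's randomness.

For such a query $\mathbf y$, let $\mathbf y^\perp$ be its component orthogonal to $\mathcal Q_{t-1}$. Call the query *good* if

$$|\langle\mathbf y,\mathbf q\rangle|\le\kappa\|\mathbf y^\perp\|\quad\text{for every }\mathbf q\in\mathcal Q_{T'}\setminus\mathcal Q_{t-1}.\tag{10}$$

Given $\mathcal Q_{t-1}$, each such $\mathbf q$ is uniform on the unit sphere of a subspace orthogonal to $\mathcal Q_{t-1}$, of dimension at least $d/4$. A uniform unit vector in dimension $m$ has inner product exceeding $\kappa$ in absolute value with a fixed unit vector with probability at most $2e^{-m\kappa^2/2}$ (Ball, 1997, Lemma 2.2).

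There are at most $nT$ queries and $2T$ hidden vectors. All queries are therefore good with probability at least $1-4nT^2e^{-\Lambda}=1/2$.

**Good queries receive the true answers.** Fix a good query $\mathbf y$ in round $t$.

The component of $\mathbf m_{t-1}(\mathbf y)$ orthogonal to $\mathcal Q_{t-1}$ is a nonnegative multiple of $\mathbf y^\perp$. Indeed, if $\mathbf y^\perp\ne\mathbf 0$, rotating any other component into this direction preserves membership in $\mathcal S_{t-1}$ and increases the objective. If $\mathbf y^\perp=\mathbf 0$, the smallest-norm rule makes the component zero.

This component has norm at most 1, so (10) gives $\mathbf m_{t-1}(\mathbf y)\in\mathcal S$. Since $\mathcal S\subseteq\mathcal S_{t-1}$, we conclude that $\mathbf m_{t-1}(\mathbf y)=\mathbf m(\mathbf y)$.

Condition (10) also gives $\mathbf y^\perp/\|\mathbf y^\perp\|\in\mathcal S$ when $\mathbf y^\perp\ne\mathbf 0$. In all cases, then, $\langle\mathbf y,\mathbf m(\mathbf y)\rangle\ge\|\mathbf y^\perp\|$.

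For $t'>t$, the difference $\mathbf c_{t'}-\mathbf c_t$ involves only hidden vectors outside $\mathcal Q_{t-1}$. At most $t'-t$ of them have coefficient $\gamma$, and at most two have coefficient $\pm s$. Using $\gamma\le s$,

$$\langle\mathbf y,\mathbf c_{t'}-\mathbf c_t\rangle\le3s\kappa(t'-t)\|\mathbf y^\perp\|\le(r_t-r_{t'})\langle\mathbf y,\mathbf m(\mathbf y)\rangle.$$

So no entry of (9) with index $t'>t$ beats the entry with index $t$. The auxiliary answer is therefore the true answer for every $\mathcal K_j$ with $j\ge t$.

Suppose that all queries are good. By induction on the rounds, the auxiliary run, the run on $\mathcal K$ and the run on $\mathcal K_{bL}$ coincide through round $bL$. The algorithm is almost surely feasible on $\mathcal K_{bL}$. Hence, apart from a null event, its decisions in block $b$ on the instance $\mathcal K$ lie in $\mathcal K_{bL}$.

**Every point of $\mathcal K_{bL}$ has a large loss.** Write $\mathbf x=\sum_{t\le bL}\mu_t(\mathbf c_t+r_t\mathbf v_t)$, with $\mathbf v_t\in\mathcal S$, $\mu_t\ge0$ and $\sum_t\mu_t\le1$. Let $\mu=\sum_{t\in\mathcal T_b}\mu_t$. The slab constraints give

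$$\langle\mathbf a_b,\mathbf x\rangle\le\gamma\mu+r_1\kappa,\qquad\|P_2\mathbf x\|\ge\frac1{\sqrt L}\sum_{t\in\mathcal T_b}\langle\mathbf e_t,\mathbf x\rangle\ge\gamma\mu-r_1\kappa\sqrt L.$$

Consequently,

$$\phi_b(\mathbf x)\ge\frac\gamma2-r_1\kappa\sqrt L=\frac\gamma2-3\gamma\kappa^2BL^2\ge\frac\gamma4,$$

and the triple is hard. ∎
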